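# On semi-separability and the stiffness of differentiation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** W-functions are orthonormal polynomials multiplied by the square root of their weight. Suppose that the weight is absolutely continuous on a compact interval, positive inside it and zero at its ends. The differentiation matrix is then skew-symmetric, and for Jacobi weights it is semi-separable of rank 2. We ask how slowly the spectral radius $\rho_N$ of its $N\times N$ section can grow for a fixed weight of this kind, and how the answer depends on the rank.

For Jacobi weights we prove that $\rho_N\sim N^2/(4j)$, where $j$ is a zero of a Bessel function. If the matrix is semi-separable of rank $r$, then $\rho_N$ is of exact order $N^{2k/(2k-1)}$ for an integer $1\le k\le r/2$, and each $k$ occurs with rank $2k$. With no restriction on the rank, a positive nondecreasing sequence $\omega_N$ admits a weight with $\rho_N=O(\omega_N)$ if and only if $\sum N/\omega_N^2<\infty$. Thus $O(N\sqrt{\log N})$ is impossible, while $O(N(\log N)^{1/2+\varepsilon})$ is possible. The same criterion governs the best constants in weighted $\mathrm L_2$ Markov inequalities.

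**Contents**

1. Introduction
2. The spectral radius for the Jacobi weight
3. A lower bound for all weights
4. Weights that attain the bound
5. Semi-separability
6. Reflections on semi-separability and stiffness

## 1 Introduction

This paper starts from the cost of time stepping in spectral methods, turns it into an extremal problem for structured matrices and solves that problem with Gaussian quadrature and polynomial inequalities.

### 1.1 Spectral methods and stiffness

Let $\{\varphi_n\}_{n\in\mathbb Z_+}$ be a real orthonormal basis of $\mathrm L_2(-1,1)$ whose members vanish at $\pm1$. Its *differentiation matrix*
$$\mathcal D_{m,n}=\int_{-1}^1\varphi_m'\varphi_n\,\mathrm dx$$
is skew-symmetric. A computation uses the leading $N\times N$ section $\mathcal D_N$. We denote its spectral radius, which is also its norm, by $\rho_N$.

Skew-symmetry makes the system $\boldsymbol u'=\mathcal D_N\boldsymbol u$ stable, but the system may still be stiff: an explicit Runge–Kutta method requires a step $O(1/\rho_N)$. The same quantity affects second-order equations. By Bessel's inequality, the Galerkin matrix $(\int\varphi_m'\varphi_n')_{m,n<N}$, when finite, has an eigenvalue of size at least $\rho_N^2$.

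The sine basis has $\rho_N\le\pi N/2$, whereas polynomial methods usually have eigenvalues of order $N^2$ (Trefethen 2000). Kosloff & Tal-Ezer (1993) recover linear growth by a change of variable that depends on $N$. Here the basis is fixed and only its truncation varies.

### 1.2 W-functions and Markov inequalities

Call a weight $w$ *admissible* if it is absolutely continuous on $[-1,1]$, positive in $(-1,1)$ and zero at $\pm1$. Let $p_n$ be its orthonormal polynomials. The *W-functions* of Iserles (2023) are $\varphi_n=\sqrt w\,p_n$. Integration by parts gives
$$\mathcal D_{m,n}=B(p_m,p_n),\qquad\text{where}\qquad B(p,q)=\frac12\int_{-1}^1(p'q-pq')\,w\,\mathrm dx,\tag{1.1}$$
and then, by orthogonality,
$$\mathcal D_{m,n}=\frac12\int_{-1}^1w'p_mp_n\,\mathrm dx,\qquad m<n.\tag{1.2}$$

Write $\mathbb P_n$ for the real polynomials of degree at most $n$, and $\|p\|^2=\int p^2w\,\mathrm dx$. Then
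$$\rho_N=\max\{B(p,q):\ p,q\in\mathbb P_{N-1},\ \|p\|=\|q\|=1\}.\tag{1.3}$$
Hence $\rho_N$ is nondecreasing, and it is positive for $N\ge2$. Moreover,
$$\rho_N\le M_N:=\max\{\|p'\|:\ p\in\mathbb P_N,\ \|p\|=1\}.\tag{1.4}$$

The *Markov constant* $M_N$ is well understood for particular classes of weights.

- For Jacobi weights with $|\alpha-\beta|<4$, Aptekarev, Draux, Kalyagin & Tulyakov (2015) proved that $M_N\sim N^2/(2j_\nu)$. Here $j_\nu$ is the first positive zero of the Bessel function $J_\nu$, and $\nu=\frac12(\min\{\alpha,\beta\}-1)$.
- Weights that vanish rapidly at the ends do better (Lubinsky & Saff 1993, Levin & Lubinsky 2001). The weight $\exp[-(1-x^2)^{-a}]$, $a>0$, has $M_N=O(N^{(2a+2)/(2a+1)})$, and iterated exponentials bring this down to $N$ times logarithmic factors.

These results assume regularity of the weight and do not exclude a less regular weight with linear growth. We know of no earlier determination of the growth rates attainable among all weights. Note also that a lower bound on $M_N$ does not by itself bound $\rho_N$ from below.

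### 1.3 Semi-separability

A matrix is *semi-separable of rank $r$* if $r$ is the largest rank of a submatrix lying strictly above or strictly below the diagonal. For fixed $r$, its $N\times N$ section can be applied to a vector in $O(N)$ operations. Iserles (2025) showed that Jacobi W-functions have a differentiation matrix of rank 2, and asked what the rank says about the underlying family of polynomials.

The rank governs the cost of one explicit step, while $\rho_N$ governs the number of steps. This suggests our question: *how slowly can $\rho_N$ grow when the rank is prescribed, and how slowly can it grow at all?*

### 1.4 A plan of this paper

In Section 2 we use the rank-2 structure to prove that $\rho_N\sim N^2/(4j_\nu)$ for Jacobi weights with $\alpha,\beta>0$.

In Section 3 we show that every admissible weight obeys
$$\sum_{N=2}^\infty\frac N{\rho_N^2}\le640.$$
We also show that rapid convergence for even one function with a zero of finite order at an endpoint forces at least quadratic growth of $\rho_N$. In Section 4 we prove that convergence of the above series is the only obstruction to slow growth.

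In Section 5 we find the exact order of $\rho_N$ for every admissible weight with a semi-separable differentiation matrix. For even rank $r$ the smallest possible order is $N^{r/(r-1)}$. Section 6 discusses the consequences and extends the lower bound to Markov inequalities in other norms.

We write $X\lesssim Y$ if $X\le CY$ with a constant independent of the running indices, and $X\asymp Y$ if also $Y\lesssim X$.

## 2 The spectral radius for the Jacobi weight

We first collect the facts that we need. Let $w(x)=(1-x)^\alpha(1+x)^\beta$ with $\alpha,\beta>0$. Then $p_n=\kappa_n\mathrm P_n^{(\alpha,\beta)}$, where
$$\kappa_n^2=\frac{n!\,(2n+\alpha+\beta+1)\Gamma(n+\alpha+\beta+1)}{2^{\alpha+\beta+1}\Gamma(n+\alpha+1)\Gamma(n+\beta+1)}\sim\frac n{2^{\alpha+\beta}},\qquad \mathrm P_n^{(\alpha,\beta)}(1)=\frac{\Gamma(n+\alpha+1)}{n!\,\Gamma(\alpha+1)},$$
and $\mathrm P_n^{(\alpha,\beta)}(-x)=(-1)^n\mathrm P_n^{(\beta,\alpha)}(x)$ (Szegő 1975, Chapter 4). By Lemma 2.1 of Iserles (2025),
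$$\int_{-1}^1\frac{\mathrm P_n^{(\alpha,\beta)}(x)\,w(x)}{1-x}\,\mathrm dx=2^{\alpha+\beta}\frac{\Gamma(\alpha)\Gamma(n+\beta+1)}{\Gamma(n+\alpha+\beta+1)}.$$
The factor $n!$ is missing from the normalisation (2.2) of that paper, so we rederive the entries of $\mathcal D$.

For $m<n$, the polynomials $[p_m(x)-p_m(\pm1)]/(1\mp x)$ are orthogonal to $p_n$. Therefore (1.2) becomes
$$\mathcal D_{m,n}=-\frac\alpha2\,p_m(1)\int_{-1}^1\frac{p_nw}{1-x}\,\mathrm dx+\frac\beta2\,p_m(-1)\int_{-1}^1\frac{p_nw}{1+x}\,\mathrm dx.$$
In other words,
$$\mathcal D=\mathcal A^{\alpha,\beta}-Z\mathcal A^{\beta,\alpha}Z,\qquad Z=\operatorname{diag}((-1)^n),\tag{2.1}$$
where $\mathcal A^{\alpha,\beta}$ is skew-symmetric, $\mathcal A^{\alpha,\beta}_{m,n}=-\frac12\mathfrak a_m\mathfrak b_n$ for $m<n$, and
$$\mathfrak a_m=2^{\frac{\alpha+\beta}2}\kappa_m\frac{\Gamma(m+\alpha+1)}{m!}\sim m^{\frac12+\alpha},\qquad \mathfrak b_n=2^{\frac{\alpha+\beta}2}\kappa_n\frac{\Gamma(n+\beta+1)}{\Gamma(n+\alpha+\beta+1)}\sim n^{\frac12-\alpha}.\tag{2.2}$$

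The entries of $\mathcal D_N$ are thus $O(N)$. Since $p_m'=2\sum_{n<m}\mathcal D_{m,n}p_n$, the Frobenius norm gives the classical estimate
$$M_N\lesssim N^2.\tag{2.3}$$

We now pass to an integral operator, as Böttcher & Dörfler (2010) do for Markov constants. Let $K_\alpha$ be the compact, skew-adjoint operator on $\mathrm L_2(0,1)$ with kernel
$$K_\alpha(s,t)=\frac12\operatorname{sgn}(s-t)\sqrt{st}\left(\frac{\min\{s,t\}}{\max\{s,t\}}\right)^{\alpha}.$$

**Lemma 2.1.** *The nonzero eigenvalues of $K_\alpha$ are $\pm\mathrm i/(4j)$, where $j$ ranges over the positive zeros of $J_{(\alpha-1)/2}$.*

*Proof.* Let $\gamma=\alpha/2$. The unitary substitution $f(s)=\sqrt{2s}\,F(s^2)$ turns $K_\alpha$ into $F\mapsto\frac14(u-v)$, where
$$u(y)=y^{-\gamma}\int_0^yz^\gamma F(z)\,\mathrm dz,\qquad v(y)=y^\gamma\int_y^1z^{-\gamma}F(z)\,\mathrm dz.$$
A nonzero eigenvalue has the form $1/(4\mathrm i\tau)$ with real $\tau\neq0$, and the eigenvalue equation reads $F=\mathrm i\tau(u-v)$. The functions $U=\mathrm e^{-\mathrm i\tau y}u$ and $V=\mathrm e^{-\mathrm i\tau y}v$ then satisfy
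$$U'+\frac\gamma yU=-\mathrm i\tau V,\qquad V'-\frac\gamma yV=-\mathrm i\tau U.$$
Hence $U''+[\tau^2-\gamma(\gamma+1)y^{-2}]U=0$. The Cauchy–Schwarz inequality gives $U=O(\sqrt y)$ at the origin. Up to a common factor, therefore,
$$U=\sqrt y\,J_{\gamma+\frac12}(|\tau|y),\qquad-\mathrm i\tau V=|\tau|\sqrt y\,J_{\gamma-\frac12}(|\tau|y).$$
The condition $v(1)=0$ says that $J_{\gamma-1/2}(|\tau|)=0$. Conversely, for such $\tau$ these formulas define a bounded eigenfunction $F=\mathrm i\tau(u-v)$. ∎

**Theorem 2.2.** *For the Jacobi weight with $\alpha,\beta>0$,*
$$\lim_{N\to\infty}\frac{\rho_N}{N^2}=\frac1{4j_\nu},\qquad\nu=\frac{\min\{\alpha,\beta\}-1}2.$$

*Proof.* Identify an $N\times N$ matrix $X$ with the operator on $\mathrm L_2(0,1)$ whose kernel is $NX_{\lfloor Ns\rfloor,\lfloor Nt\rfloor}$. This preserves norms and products.

By (2.2), the kernel of $G_N=N^{-2}\mathcal A_N^{\alpha,\beta}$ converges boundedly and almost everywhere to that of $K_\alpha$. Hence $G_N\to K_\alpha$ in norm, and likewise $N^{-2}\mathcal A_N^{\beta,\alpha}\to K_\beta$. Put $H_N=-N^{-2}Z\mathcal A_N^{\beta,\alpha}Z$, so that $N^{-2}\mathcal D_N=G_N+H_N$.

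The matrix $Z$ acts as multiplication by $(-1)^{\lfloor Ns\rfloor}$, which tends to zero in the weak operator topology. Since $K_\alpha$ and $K_\beta$ are compact, $\|G_NH_N\|=\|H_NG_N\|\to0$. The operator $G_N+H_N$ is normal, so for each fixed $l$
$$\|G_N+H_N\|^l=\|G_N^l+H_N^l\|+o(1)\le2\max\{\|K_\alpha\|,\|K_\beta\|\}^l+o(1).$$
In the other direction, $\|(G_N+H_N)G_N\|=\|G_N\|^2+o(1)$, and similarly for $H_N$. Since $l$ is arbitrary,
$$\|G_N+H_N\|\to\max\{\|K_\alpha\|,\|K_\beta\|\}.$$
The theorem follows from Lemma 2.1, because $j_\nu$ increases with $\nu$. ∎

For example, $\alpha=\beta=2$ gives $\rho_N\sim N^2/(4\pi)$. In the range covered by Aptekarev et al. (2015), $\rho_N$ is asymptotically one half of $M_N$.

## 3 A lower bound for all weights

Let $\xi_n$ be the largest zero of $p_n$. The $N$-point Gaussian quadrature of $w$ is a positive measure on the zeros of $p_N$ which integrates $\mathbb P_{2N-1}$ exactly. A standard consequence is Chebyshev's formula
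$$\xi_n=\max\left\{\int_{-1}^1xp^2w\,\mathrm dx:\ p\in\mathbb P_{n-1},\ \|p\|=1\right\}\tag{3.1}$$
(Szegő 1975). The $\xi_n$ increase and remain in $(-1,1)$.

We will show that a small spectral radius forces the largest zero to advance whenever the degree is doubled. The total advance is limited by the length of the interval.

The test functions are built from the Chebyshev polynomials $T_n$ and $U_{n-1}$. We need two estimates on their Wronskian $\Omega_n=T_n'U_{n-1}-T_nU_{n-1}'$.

**Lemma 3.1.** *For $n\ge1$ and $y\in[-1,1]$,*
$$U_{n-1}^2(y)\le\frac2n\,\Omega_n(y),\qquad\Omega_n(y)\ge\frac n{4(1-y+n^{-2})}.$$

*Proof.* Both $U_{n-1}^2$ and $\Omega_n$ are even polynomials, so it suffices to take $y=\cos\theta$ with $0<\theta\le\pi/2$. Differentiation gives
$$\Omega_n(y)\sin^2\theta=n-\tfrac12\sin2n\theta\cot\theta=2\sum_{k=0}^n{}''\sin^2k\theta,\tag{3.2}$$
where the double prime halves the first and last terms. Summing
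$$\sin^2n\theta\le2\sin^2k\theta+2\sin^2(n-k)\theta$$
with the same weights proves the first inequality.

If $n\theta\ge1$, then $\cot\theta\le n$, and hence $\Omega_n\ge n/(2\sin^2\theta)\ge n/[4(1-y)]$. If $n\theta\le1$, then $\sin k\theta\ge k\sin1\,\sin\theta$ for $k\le n$, and hence $\Omega_n\ge\frac23n^3\sin^21\ge n^3/4$. ∎

**Lemma 3.2.** *For every admissible weight and every $n\ge1$,*
$$\frac{n^2}{\rho_{2n}^2}\le32\left(\xi_{2n}-\xi_n+\frac1{n^2}\right).\tag{3.3}$$

*Proof.* Let $g\in\mathbb P_{n-1}$ be a maximiser in (3.1). Map $[-1,\xi_{2n}]$ onto $[-1,1]$ by
$$y=\lambda(x+1)-1,\qquad\lambda=\frac2{1+\xi_{2n}}\ge1.$$
The polynomials $p=T_n(y)g$ and $q=U_{n-1}(y)g$ belong to $\mathbb P_{2n-1}$. The terms containing $g'$ cancel in (1.1), leaving
$$B(p,q)=\frac\lambda2I,\qquad I=\int_{-1}^1\Omega_n(y)g^2w\,\mathrm dx.$$

Let $\mathrm d\sigma$ be the $2n$-point Gaussian quadrature. It evaluates $\|p\|^2$, $\|q\|^2$ and $I$ exactly, and $|y|\le1$ at its nodes. Therefore $\|p\|\le1$ and, by Lemma 3.1, $\|q\|^2\le2I/n$.

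Moreover, $g^2\,\mathrm d\sigma$ is a probability measure under which $1-y$ has mean $\lambda(\xi_{2n}-\xi_n)$. Lemma 3.1 and Jensen's inequality give
$$I\ge\frac n{4[\lambda(\xi_{2n}-\xi_n)+n^{-2}]}.$$
By (1.3), $\lambda I/2\le\rho_{2n}\sqrt{2I/n}$. Since $\lambda\ge1$, we conclude that
$$\rho_{2n}^2\ge\frac{\lambda^2nI}8\ge\frac{n^2}{32(\xi_{2n}-\xi_n+n^{-2})}.\qquad∎$$

**Theorem 3.3.** *For every admissible weight and every $n\ge1$,*
$$\sum_{N=2n}^\infty\frac N{\rho_N^2}\le192(1-\xi_n)+\frac{256}{n^2}.\tag{3.4}$$
*In particular, $\sum_{N\ge2}N/\rho_N^2\le640$. Furthermore,*
$$\lim_{N\to\infty}\frac{\rho_N}N=\infty,\qquad\limsup_{N\to\infty}\frac{\rho_N}{N\sqrt{\log N}}=\infty.$$

*Proof.* By monotonicity and (3.3),
$$\sum_{N=2m}^{4m-1}\frac N{\rho_N^2}\le\frac{6m^2}{\rho_{2m}^2}\le192\left(\xi_{2m}-\xi_m+\frac1{m^2}\right).$$
Summation over $m=n,2n,4n,\ldots$ telescopes to (3.4). The first limit follows from (3.3) and monotonicity, because $\xi_{2n}-\xi_n\to0$. The second follows from the divergence of $\sum1/(N\log N)$. ∎

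The proof uses only (1.3) and Gaussian quadrature. It therefore holds for any finite positive measure with infinite support in $[-1,1]$, once (1.3) is taken as the definition of $\rho_N$.

Lemma 3.2 also connects stiffness with accuracy, because a basis that approximates well near $x=1$ must have $\xi_n$ close to 1. Write $\|\cdot\|_2$ for the unweighted norm, and let $E_n(f)$ be the distance in this norm from $f$ to the span of $\varphi_0,\ldots,\varphi_{n-1}$.

**Theorem 3.4.** *Let $f\in\mathrm L_2(-1,1)$ be real, and suppose that $f(x)/(1-x)^\mu$ has a finite nonzero limit as $x\to1$, for some $\mu\ge0$. There is a constant $C$, depending only on $f$, such that for every admissible weight*
$$\frac n{\rho_{4n}}\le C\left(E_n(f)^{1/(2\mu+1)}+\frac1n\right),\qquad n\ge1.$$

*Proof.* Fix an integer $l>2\mu+2$ and put
$$\delta=K\left(E_n(f)^{2/(2\mu+1)}+n^{-2}\right),$$
where $K\ge l^2$ will be chosen below. By (3.3), with $2n$ in place of $n$, it is enough to prove that $1-\xi_{2n}\lesssim\delta$. We may assume that $\delta\le1$.

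Let $m=\lfloor\delta^{-1/2}\rfloor$ and, with $x=\cos\theta$,
$$R(x)=\left(\frac1{2m+1}\sum_{k=-m}^mT_{|k|}(x)\right)^l=\left(\frac{\sin(m+\frac12)\theta}{(2m+1)\sin\frac12\theta}\right)^l.$$
The degree of $R$ is $ml\le n$, and
$$R^2(x)\le\min\left\{1,\left(\frac{2\delta}{1-x}\right)^l\right\},\qquad x\in[-1,1).$$
Also $R\ge2^{-l}$ on $[1-\delta/2,1]$, because $T_k(x)\ge1-k^2(1-x)$.

The hypothesis gives $\int_{1-t}^1f^2\,\mathrm dx\asymp t^{2\mu+1}$ for $0<t\le2$. Splitting the interval at the points $1-2^i\delta$, we obtain
$$\|Rf\|_2^2\gtrsim\delta^{2\mu+1},\qquad\|\sqrt{1-x}\,Rf\|_2^2\lesssim\delta^{2\mu+2}\sum_{i\ge0}2^{i(2\mu+2-l)}\lesssim\delta^{2\mu+2},$$
with constants independent of $K$.

Let $h=\sqrt w\,p$, with $p\in\mathbb P_{n-1}$, be the best approximation to $f$. Then $\|f-h\|_2\le(\delta/K)^{\mu+1/2}$. Since $|R|\le1$ and $(1-x)R^2\le2\delta$, both displayed estimates remain true with $h$ in place of $f$, provided that $K$ is large enough. Formula (3.1), applied to $Rp\in\mathbb P_{2n-1}$, now yields $1-\xi_{2n}\lesssim\delta$. ∎

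Thus $E_n(f)=O(n^{-2\mu-1})$ for one such function implies $\rho_N\gtrsim N^2$. In the other direction, if $\rho_N=O(N^\varsigma)$ with $\varsigma<2$, then
$$E_n(f)\gtrsim n^{-(2\mu+1)(\varsigma-1)}.\tag{3.5}$$

## 4 Weights that attain the bound

We now seek upper bounds on $M_N$, and hence on $\rho_N$. The strategy comes from the theory of exponential weights (Levin & Lubinsky 2001): restrict the range of a weighted polynomial, bound it slightly off the real axis and apply Cauchy's formula. Our weights need not meet the convexity hypotheses of that theory, so we prove the estimates directly.

**Lemma 4.1.** *Let $V\in\mathrm C^2(\mathbb R)$ be real and $2\pi$-periodic, with $\|V\|_\infty\|V''\|_\infty\le L^2$ and $L\ge0$. Every trigonometric polynomial $t$ of degree at most $n$, $n\ge1$, satisfies*
$$\|t'\mathrm e^{-V}\|_2\le\mathrm e\,(n+4L)\,\|t\,\mathrm e^{-V}\|_2,$$
*where the norms are taken over a period.*

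*Proof.* For $y\neq0$ let $P_y(s)=|y|/[\pi(s^2+y^2)]$ be the Poisson kernel. Estimating $V(\theta+s)+V(\theta-s)-2V(\theta)$ in two ways gives
$$|P_y*V-V|\le\frac{|y|}\pi\int_0^\infty\min\left\{\|V''\|_\infty,\frac{4\|V\|_\infty}{s^2}\right\}\mathrm ds\le2L|y|.$$

The functions $\mathrm e^{\pm\mathrm inz}t(z)$ are bounded and analytic in the upper and lower half-plane, respectively. Hence
$$\log|t(\theta+\mathrm iy)|\le n|y|+(P_y*\log|t|)(\theta).$$
Jensen's inequality now yields
$$|t(\theta+\mathrm iy)|^2\mathrm e^{-2V(\theta)}\le\mathrm e^{2(n+2L)|y|}\left(P_y*(|t|^2\mathrm e^{-2V})\right)(\theta).$$

We integrate over a period. Landau's inequality $\|V'\|_\infty\le2L$ allows us to include a real shift as well, so that
$$\|t(\cdot+z)\,\mathrm e^{-V}\|_2\le\mathrm e^{(n+4L)|z|}\|t\,\mathrm e^{-V}\|_2,\qquad z\in\mathbb C.$$
Cauchy's formula for $t'$ on the circle $|z|=1/(n+4L)$ and Minkowski's inequality complete the proof. ∎

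**Lemma 4.2.** *Let $w=\mathrm e^{-2Q}$ be admissible, with $Q\in\mathrm C^2(-1,1)$ even. Suppose that $n\ge1$ and $\frac12\le a<b<c<1$ satisfy*
$$Q(x)\ge\max_{[0,a]}Q+2n\sqrt{x-a}+\log(n+1),\qquad b\le x<1.\tag{4.1}$$
*Then*
$$M_n\le\frac{8(n+4L)}{\sqrt{c-b}},\qquad\text{where}\qquad L^2=\max_{[0,c]}|Q|\cdot\max_{[0,c]}\left(|Q'|+(c^2-x^2)|Q''|\right).$$

*Proof.* Let $p\in\mathbb P_n$. Expansion in Legendre polynomials gives
$$\max_{[-a,a]}p^2\le(n+1)^2\int_{-a}^ap^2\,\mathrm dx.$$
For $|x|\ge a$, Chebyshev's extremal property bounds $|p(x)|$ by $\max_{[-a,a]}|p|$ times $T_n(|x|/a)\le\exp(2n\sqrt{|x|-a})$. Consequently (4.1) implies that
$$p^2(x)w(x)\le\int_{-a}^ap^2w\,\mathrm dx,\qquad b\le|x|<1.\tag{4.2}$$
Applied to $p'$, this gives $\|p'\|^2\le2\int_{-b}^bp'^2w\,\mathrm dx$.

Set $t(\theta)=p(c\cos\theta)$, $V(\theta)=Q(c\cos\theta)$ and $d=\sqrt{c^2-b^2}$. Lemma 4.1 applies with the stated $L$, and so
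$$\int_{-b}^bp'^2w\,\mathrm dx\le\frac1d\int_0^\pi t'^2\mathrm e^{-2V}\,\mathrm d\theta\le\frac{\mathrm e^2(n+4L)^2}d\int_{-c}^c\frac{p^2w}{\sqrt{c^2-x^2}}\,\mathrm dx.$$
By (4.2), the last integral is at most $(d^{-1}+\pi)\|p\|^2\le(1+\pi)\|p\|^2/d$. It remains to observe that $d^2\ge c-b$ and $2\mathrm e^2(1+\pi)<64$. ∎

**Theorem 4.3.** *Let $\{\omega_N\}_{N\ge1}$ be positive and nondecreasing. The following are equivalent.*

1. *Some admissible weight has $\rho_N=O(\omega_N)$.*
2. *Some admissible weight has $M_N=O(\omega_N)$.*
3. $\sum_{N\ge1}N/\omega_N^2<\infty$.

*When they hold, the weight can be chosen even, with $\sqrt w\in\mathrm C^\infty[-1,1]$.*

*Proof.* By (1.4), 2 implies 1, and by Theorem 3.3, 1 implies 3. We assume 3 and construct a weight that satisfies 2.

*The weight.* The numbers $\varepsilon_j=4^j/\omega_{2^j}^2$, $j\ge0$, are summable by monotonicity of $\omega$. Let
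$$\eta_j=C_0\sum_{i\ge0}2^{-|i-j|/2}\varepsilon_i,\qquad q_j=2^j\sqrt{\eta_j},\qquad x_j=\frac12+\sum_{i<j}\eta_i,$$
with $C_0$ chosen so that $\sum\eta_j=\frac12$. Then $x_j\uparrow1$ and
$$\eta_j\ge C_0\varepsilon_j,\qquad2^{-1/2}\le\frac{\eta_{j+1}}{\eta_j}\le2^{1/2},\qquad2^{3/4}\le\frac{q_{j+1}}{q_j}\le2^{5/4}.\tag{4.3}$$

Take a smooth nondecreasing function $\psi$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$, and define
$$Q(x)=\sum_{j\ge0}q_j\,\psi\!\left(\frac{|x|-x_j}{\eta_j}\right),\qquad w=\mathrm e^{-2Q}.$$
On $[x_j,x_{j+1}]$ only the $j$th term is nonconstant. Each derivative of $Q$ there is at most exponentially large in $j$, while $Q\ge q_{j-1}\gtrsim2^{3j/4}$ for $j\ge1$. Hence $\mathrm e^{-Q}$ and all its derivatives tend to zero at $\pm1$.

We apply Lemma 4.2 with $a=x_{J-2}$, $b=x_{J-1}$ and $c=x_J$, for a suitable $J\ge2$.

*Condition (4.1).* Let $x\in[x_l,x_{l+1}]$ with $l\ge J-1$. Then $Q(x)-Q(a)\ge q_{l-1}$. By (4.3), $x-a\lesssim2^{(l-J)/2}\eta_l$, and therefore
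$$2n\sqrt{x-a}\le C_1n2^{-J}q_{l-1}$$
with an absolute constant $C_1\ge2$. Let $J$ be the least integer with $2^J\ge2C_1n$. Since $q_{l-1}\ge q_{J-2}\gtrsim n^{3/4}$, we also have $\log(n+1)\le\frac12q_{l-1}$ for large $n$. Thus (4.1) holds for all large $n$.

*The size of $L$.* On $[0,c]$ we have $0\le Q\lesssim q_J$, and $Q=0$ on $[0,x_0]$. On $[x_j,x_{j+1}]$ with $j<J$ we have $c^2-x^2\lesssim2^{(J-j)/2}\eta_j$, whence
$$|Q'|+(c^2-x^2)|Q''|\lesssim2^{(J-j)/2}\frac{q_j}{\eta_j}\le2^{-(J-j)/4}\frac{2^J}{\sqrt{\eta_J}}.$$
It follows that $L^2\lesssim q_J2^J/\sqrt{\eta_J}=4^J\lesssim n^2$.

*Conclusion.* Let $2^i\le n<2^{i+1}$. The difference $J-i$ is bounded, so Lemma 4.2 and (4.3) give
$$M_n\lesssim\frac n{\sqrt{\eta_{J-1}}}\lesssim\frac{2^i}{\sqrt{\varepsilon_i}}=\omega_{2^i}\le\omega_n.\qquad∎$$

For instance, $\rho_N=O(N(\log N)^{1/2}(\log\log N)^s)$ can be achieved exactly when $s>\frac12$.

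## 5 Semi-separability

To bring in the rank we need an elementary link between $\mathcal D$ and the logarithmic derivative of the weight. We claim no novelty for it. The finite-rank property for rational $w'/w$ appears in Widom (1999), and the converse is the familiar argument behind Kronecker's theorem on Hankel matrices.

**Lemma 5.1.** *Let $w$ be admissible. Then $\mathcal D$ is semi-separable of rank at most $r$ if and only if $Sw'=Pw$ almost everywhere for some $P,S\in\mathbb P_r$ with $S\neq0$.*

*Proof.* Suppose that the rank is at most $r$. The rows $0,\ldots,r$, restricted to the columns $n>r$, are linearly dependent. By (1.2), there is a nonzero $S\in\mathbb P_r$ with $\int w'Sp_n\,\mathrm dx=0$ for all $n>r$. Let
$$P=\sum_{n\le r}\left(\int_{-1}^1w'Sp_n\,\mathrm dx\right)p_n.$$
The integrable function $Sw'-Pw$ annihilates every polynomial, and so it vanishes.

Conversely, consider the block with rows $m<s$ and columns $n\ge s$, where we may assume that $s>r$. It represents the map $p\mapsto(\frac12\int w'pp_n\,\mathrm dx)_{n\ge s}$ on $\mathbb P_{s-1}$. If $Sw'=Pw$, this map vanishes on $S\,\mathbb P_{s-1-r}$, a subspace of codimension $r$. The blocks below the diagonal follow by skew-symmetry. ∎

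**Theorem 5.2.** *Let $w$ be admissible and let $\mathcal D$ be semi-separable of rank $r$. Then the rational function $w'/w$ has poles at $\pm1$, whose orders $k_\pm\ge1$ satisfy $k_++k_-\le r$. With $k=\min\{k_+,k_-\}$,*
$$\rho_N\asymp M_N\asymp N^{2k/(2k-1)},\qquad N\ge2.$$

*Proof.* By Lemma 5.1, $w'/w$ is rational and its denominator has degree at most $r$. It is locally integrable in $(-1,1)$, so it has no poles there and $w$ is smooth there. Since $w(1)=0$,
$$\frac{w'(x)}{w(x)}=-\frac\gamma{(1-x)^{k_+}}\,[1+O(1-x)],\qquad x\to1,\tag{5.1}$$
with $k_+\ge1$ and $\gamma>0$. The same reasoning applies at $-1$, and hence $k_++k_-\le r$. By (1.4), it remains to bound $\rho_N$ from below and $M_N$ from above.

*The lower bound.* Reflection of the weight leaves $\rho_N$ unchanged, so we may take $k=k_+$.

If $k=1$, then $\sqrt w$ is asymptotic to a multiple of $(1-x)^{\gamma/2}$, and $E_n(\sqrt w)=0$. Theorem 3.4 gives $\rho_{4n}\gtrsim n^2$.

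If $k\ge2$, then by (5.1) there is a constant $C$ such that $w\ge\exp(-C\delta^{1-k})$ on $[1-2\delta,1-\delta]$ for small $\delta$. Define $\delta$ by
$$n\sqrt\delta=C\delta^{1-k},\qquad\text{so that}\qquad\delta\asymp n^{-2/(2k-1)}.$$
Let $p$ be $T_{n-1}$ transplanted affinely to $[-1,1-3\delta]$. For large $n$ and $x\ge1-2\delta$,
$$p(x)\ge\tfrac12(1+\sqrt{2\delta})^{n-1}\ge\tfrac12\mathrm e^{n\sqrt\delta}.$$
Consequently $\|p\|^2\ge\frac14\delta\exp(C\delta^{1-k})\ge\delta^{-1}$ for large $n$. Since $|p|\le1$ on $[-1,1-3\delta]$, formula (3.1) gives
$$1-\xi_n\le3\delta+2\delta\int_{-1}^1w\,\mathrm dx.$$
Lemma 3.2 now yields $\rho_{2n}\gtrsim n/\sqrt\delta\asymp n^{2k/(2k-1)}$. In both cases monotonicity extends the bound to all $N\ge2$.

*The upper bound.* We separate the two endpoints. Choose a function $w_+$ which is smooth and positive in $(-\frac12,1)$, symmetric about the midpoint of this interval, equal to $w$ near 1 and zero elsewhere. Choose $w_-$ on $(-1,\frac12)$ in the same way.

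Then $w\asymp w_++w_-$. Squared Markov inequalities for two weights can be added, and passing to a comparable weight changes $M_n$ by a bounded factor. It therefore suffices to prove that the Markov constants of $w_\pm$ are $O(n^{2k_\pm/(2k_\pm-1)})$.

Consider $w_+$, rescaled to $(-1,1)$, and write $l=k_+$. If $l=1$, this weight is comparable to $(1-x^2)^\gamma$ and (2.3) applies. If $l\ge2$, it equals $\mathrm e^{-2Q}$ with $Q$ even and smooth, and for some $\gamma_1>0$
$$Q\sim\gamma_1(1-x)^{1-l},\qquad Q'=O((1-x)^{-l}),\qquad Q''=O((1-x)^{-l-1}),\qquad x\to1.$$

We use Lemma 4.2 with
$$\delta=(Kn)^{-2/(2l-1)},\qquad a=1-4\delta,\qquad b=1-2\delta,\qquad c=1-\delta.$$
Here
$$\inf_{[b,1)}Q-\max_{[0,a]}Q\sim\gamma_1(2^{1-l}-4^{1-l})\,\delta^{1-l},\qquad2n\sqrt{x-a}\le\frac4K\,\delta^{1-l}.$$
Hence (4.1) holds for a large fixed $K$ and all large $n$. Finally, $L^2\lesssim\delta^{1-l}\delta^{-l}\lesssim n^2$, and therefore
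$$M_n\lesssim n/\sqrt\delta\asymp n^{2l/(2l-1)}.$$
The argument for $w_-$ is the same. ∎

**Corollary 5.3.** *Let $r\ge2$ and $k=\lfloor r/2\rfloor$. Every admissible weight whose differentiation matrix is semi-separable of rank at most $r$ has $\rho_N\gtrsim N^{2k/(2k-1)}$. This order is attained, with rank exactly $2k$, by the Jacobi weights with $\alpha,\beta>0$ when $k=1$, and by*
$$w(x)=\exp\left(-\frac1{(1-x^2)^{k-1}}\right)$$
*when $k\ge2$.*

*Proof.* The exponent $2k/(2k-1)$ decreases with $k$, which gives the lower bound. For the displayed weight, $w'/w=-2(k-1)x/(1-x^2)^k$. For a Jacobi weight, $w'/w=\beta/(1+x)-\alpha/(1-x)$. Lemma 5.1 and Theorem 5.2 give the rank and the order in both cases. ∎

Rank 1 does not occur for admissible weights. The rank-1 structure of the ultraspherical case in Iserles (2023) appears only after even and odd indices have been separated.

## 6 Reflections on semi-separability and stiffness

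Raising the rank can reduce stiffness, but only at the expense of accuracy near the boundary. The table combines Corollary 5.3 with (3.5), for a function $f$ with a simple zero at $x=1$.

| Rank at most | Least order of $\rho_N$ | Lower bound on $E_N(f)$ at that order |
|---|---|---|
| 2 or 3 | $N^2$ | none |
| 4 or 5 | $N^{4/3}$ | $N^{-1}$ |
| 6 or 7 | $N^{6/5}$ | $N^{-3/5}$ |
| $2k$ or $2k+1$, $k\ge2$ | $N^{2k/(2k-1)}$ | $N^{-3/(2k-1)}$ |

For ordinary Dirichlet problems this supports the Jacobi basis. No admissible weight that converges rapidly for such an $f$ can have a smaller rank or a smaller order of stiffness. The less stiff weights are candidates only when the solution is very flat at the boundary.

The obstruction in Theorem 3.3 is not peculiar to Hilbert space. For Markov constants, a cruder substitute for the largest zero gives the same conclusion in other norms.

**Proposition 6.1.** *Let $1\le s\le\infty$, let $W\in\mathrm L_s(-1,1)$ be nonzero and put $\|g\|_*=\|gW\|_{\mathrm L_s}$. If $M_n^*$ is the norm of differentiation on $(\mathbb P_n,\|\cdot\|_*)$, then $\sum_{n\ge1}n/(M_n^*)^2<\infty$.*

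*Proof.* We first note that
$$\frac1n\sum_{k=1}^n|T_k'(y)|\gtrsim\frac n{\sqrt{(1-y)_++n^{-2}}},\qquad y\ge-1.\tag{6.1}$$
By parity we may take $y\ge0$. If $y\ge1$, or if $y=\cos\theta$ with $n\theta\le1$, then $|T_k'(y)|\ge k^2\sin1$. Otherwise (3.2) gives $\sum_{k\le n}|\sin k\theta|\ge n/4$. At least $n/8$ of this sum comes from $k\ge n/8$, and (6.1) follows.

Let $\zeta_n$ be the supremum of those $t\in[-1,1]$ for which some nonzero $g\in\mathbb P_n$ has $\|g\chi_{\{x\ge t\}}\|_*\ge\frac12\|g\|_*$. This sequence is bounded and nondecreasing. Put $a=\zeta_n-n^{-2}$ and $b=\zeta_{2n}+n^{-2}$. Choose $g\in\mathbb P_n$ with $\|g\|_*=1$ and $\|g\chi_{\{x\ge a\}}\|_*\ge\frac12$.

Every $h\in\mathbb P_{2n}$ satisfies $\|h\|_*\le2\|h\chi_{\{x\le b\}}\|_*$. Let $y=\lambda(x+1)-1$, where $\lambda=2/(1+b)\ge\frac23$. For $k\le n$, multiplication by $T_k(y)$ then has norm at most 2 on $\mathbb P_n$. The product rule gives
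$$\lambda\|T_k'(y)g\|_*\le4M_{2n}^*.$$
Averaging over $k$ and using (6.1) for $x\ge a$, we obtain
$$\frac{n^2}{(M_{2n}^*)^2}\lesssim\zeta_{2n}-\zeta_n+\frac1{n^2}.$$
This telescopes as in the proof of Theorem 3.3. ∎

Two questions about constants remain open here. We have not determined whether $N^{-2k/(2k-1)}\rho_N$ converges when $k\ge2$, as it does for Jacobi weights. Nor have we tried to optimise the number 640. It would be interesting to know the supremum of $\sum N/\rho_N^2$ over all admissible weights, and whether any weight attains it.
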